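# A Constant-Factor Direct-Sum Theorem for Noninteractive Locally Differentially Private Data Collection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under local differential privacy (LDP), records with $d$ attributes are often collected by sampling one attribute per user. This is known to be rate-optimal for particular estimation problems. We prove a statement that covers every collection of per-attribute tasks on finite domains, for noninteractive protocols with $\epsilon$ bounded by a constant. In this setting, $N$ users under $(\epsilon,\delta)$-LDP are equivalent to $N\epsilon^2$ users under $1$-LDP, who must be divided among the attributes, together with $N\delta$ disclosed records, which all attributes share. The equivalence holds up to constant factors and an arbitrarily small constant change in each attribute's error probability. It concerns public-coin protocols that are accurate on each i.i.d. attribute whatever the other attributes are, even if those depend on the public coins. In particular, for $\delta=0$ the sample complexity of every task scales as $d/\epsilon^2$. When all users run one private-coin randomizer, accuracy on product distributions is a sufficient hypothesis, and attribute sampling with disclosure is optimal up to constant factors in both $N$ and $\epsilon$. Finally, we show that the equivalence can fail by a factor $\Omega(d/\log d)$ if the other attributes are oblivious to the public coins, or if a second round is allowed.

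## 1. Introduction

Service providers collect many attributes from each user and analyze each attribute in its own way. They estimate means, find frequent values, test hypotheses and fit models. Local differential privacy (LDP) [2, 3] lets them do so without being trusted, since every user randomizes her record before sending it. All attributes then compete for one privacy budget.

Wang, Zhao, Yang and Ren [1] study this competition under $(\epsilon,\delta)$-LDP and offer two designs. Their Mechanism-1 reports on all $d$ attributes with correlated noise. Their Mechanism-2 samples a few attributes and ignores the rest. For means, the two have similar error, of order $\sqrt{d/(N\epsilon^2)}$ per attribute for $N$ users when $\epsilon$ is bounded and $\delta$ is negligible. The authors also ask how much accuracy $\delta$ can buy.

Sampling is widely used [4, 5, 6], but its optimality has been established one problem at a time. This leaves a basic design question open: is there some task for which a joint encoding of the record does much better? The purpose of this paper is to answer that question for all tasks at once. Our contributions follow. Throughout, domains are finite, $\epsilon$ is at most a constant $\epsilon_0$, and the error probability is measured per attribute and may change by an arbitrarily small constant $\gamma$.

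- First, we prove a two-sided direct-sum theorem for noninteractive public-coin protocols (Theorem 1). Let $n_j(m)$ be the number of $1$-LDP users needed for task $j$ alone, given $m$ non-private samples. Up to constant factors, $N$ users suffice for all $d$ tasks exactly when
$$\sum_{j=1}^d n_j(N\delta)\le N\epsilon^2 .$$
Here each answer must be accurate whatever the other attributes are, even if they depend on the public coins. The optimum is attained by users who each send one bit about one attribute, or disclose their record with probability $\delta$.
- Second, we treat the setting of [1], in which all users run the same private-coin randomizer (Theorem 2). Assuming accuracy only on product distributions, we show that sampling and disclosure match any such protocol, with constant-factor losses in $N$ and $\epsilon$.
- Third, we show that the model of Theorem 1 cannot be relaxed in two natural ways (Theorem 3). Oblivious data, or one extra round, allows a saving of $\Omega(d/\log d)$.

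The proofs use the idea of Mechanism-1 to establish the optimality of the idea of Mechanism-2. We choose the other attributes so that the reports say little about the attribute of interest. One user can then privately produce many such reports with correlated noise, and a random shuffle hides the correlation.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 gives three simulations for a single attribute. Section 5 proves the main theorems, Section 6 applies them, and Section 7 concludes.

## 2. Related Work

Duchi et al. [3] showed that LDP reduces the effective sample size by a factor $\epsilon^2$, and by a further dimension factor in specific problems. Ullman [7] and Duchi and Rogers [8] proved lower bounds in which the budget is shared among independent coordinates. These arguments bound the information about a chosen family of distributions. They do not compare the cost of an arbitrary task on many attributes with its cost on one.

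The equivalence between LDP and statistical queries [2] applies to all tasks but loses polynomial factors. The closest constant-factor result we know is by Joseph et al. [9], building on Braverman and Mao [10]. They show that sequentially interactive sample complexity is $\Theta(1/\epsilon^2)$ times communication complexity, for tasks derived from two-party problems. That equivalence does not preserve rounds, and their round-preserving version has a looser dependence on $\epsilon$. Direct-sum theorems for simultaneous messages appear in [11, 12], where each party holds a fixed input. Our users hold independent samples, so we must reduce the number of users, and shortening messages does not achieve that.

Bun et al. [13] showed that $\delta$ is essentially useless when it is far below $1/N$. For binary inputs, Kairouz et al. [14] showed that disclosure combined with randomized response is optimal. Combinations of local users with a small trusted sample are studied in [15].

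Several of our tools have precedents.

- Correlated noise for many bits under pure LDP appears in [3, 13, 16]. Lemma 1 is a version for general randomizers.
- Lemma 2 is in the spirit of the bounds on permutation mixtures of Han and Niles-Weed [17].
- Lemmas 4 and 5 combine Bernoulli factories [18, 19], randomized telescoping sums [20] and public rejection sampling [21].
- The clipping in Lemma 7 is standard; see [8].
- Lemma 8 combines the orthogonality argument of [7] with a worst-case choice of product distribution, like the one used for channel capacities in [12].

## 3. Preliminaries

Fix $\epsilon_0\ge1$ and $\gamma\in(0,1/2)$, and put $a_0=2\epsilon_0$. Unless stated otherwise, $K$ is a constant depending only on $\epsilon_0$ and $\gamma$, and it may change between occurrences. Attribute domains and message alphabets are finite, and no constant depends on their sizes. We make no claims about running time.

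### 3.1. Local Differential Privacy

A randomizer $Q$ maps a value $x$ to a distribution $Q(x)$ with probabilities $Q(y\mid x)$. For a distribution $P$, write $Q(P)=\sum_xP(x)Q(x)$.

**Definition 1.** $Q$ is $(\epsilon,\delta)$-LDP if $Q(S\mid x)\le e^\epsilon Q(S\mid x')+\delta$ for all $x,x'$ and all sets $S$. It is $\epsilon$-LDP if this holds with $\delta=0$.

If $Q$ is $a$-LDP, all $Q(x)$ have the same support, which we take as the alphabet. A *center* of $Q$ is a mixture $\nu$ of the $Q(x)$. It satisfies $e^{-a}\le Q(x)/\nu\le e^a$. The *strength* of $Q$ at $\nu$ is $\max_x\chi^2(Q(x)\|\nu)$.

We write $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. This quantity is jointly convex and subadditive on products. Total variation distance is at most $H$ and at most $\frac12\sqrt{\chi^2}$.

### 3.2. Analytic Tasks and Protocols

A *task* $T$ assigns to each distribution $P$ on a domain a set $T(P)$ of acceptable answers. A promise is expressed by accepting every answer when the promise fails.

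A *protocol* first draws a public string $r$, with countably many possible values. User $i$ then applies an $(\epsilon,\delta)$-LDP randomizer $R_{i,r}$ to her record in $\mathcal X_1\times\dots\times\mathcal X_d$. The aggregator computes $d$ answers from $r$ and the messages.

**Definition 2.** The protocol solves $T_1,\dots,T_d$ with error $\beta$ if the following holds for every $j$ and every distribution $P$ on $\mathcal X_j$. Let the users' $j$-th attributes be i.i.d. from $P$ and independent of $r$. Let all other attributes be arbitrary values, which may depend on $r$. Then answer $j$ lies in $T_j(P)$ with probability at least $1-\beta$.

Without a public string, this only asks for worst-case accuracy over the other attributes.

**Definition 3.** The *reference cost* $n_T(m,\beta)\in\{0,1,\dots,\infty\}$ is the least number of $1$-LDP users in a single-attribute protocol solving $T$ with error $\beta$, when the aggregator also receives $m$ independent samples from $P$ in the clear.

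A single-attribute protocol *$\gamma$-simulates* randomizers $Q_1,\dots,Q_N$ if, for every $P$, its output on i.i.d. values from $P$ is within total variation $\gamma$ of $\bigotimes_iQ_i(P)$. The output does not include the public string.

### 3.3. Existing Solutions to Achieve $(\epsilon,\delta)$-LDP

We use two known randomizers. The *bit mechanism* [3] takes a query $g(x)\in[-1,1]$ and sends $Z\in\{-B,B\}$, where
$$B=\frac{e^\epsilon+1}{e^\epsilon-1},\qquad \mathbb P[Z=B]=\frac12+\frac{g(x)}{2B}.\tag{1}$$
It is $\epsilon$-LDP, it has $\mathbb E Z=g(x)$, and $B\le(\epsilon_0+2)/\epsilon$ when $\epsilon\le\epsilon_0$. *Disclosure* sends the record with probability $\delta$ and a blank otherwise. It is $(0,\delta)$-LDP.

**Remark 1.** The error bound in [1, Theorem 2] has $\epsilon+2^d\delta$ in its denominator. The privacy analysis behind it uses [1, Lemma 1], which claims that Definition 1 need only be checked on single outputs. That claim is false, because summing over $S$ multiplies $\delta$ by $|S|$. For odd $d$ and a vertex $v$, Mechanism-1 gives the event $\{x^*\cdot v>0\}$ probability $\alpha=(e^\epsilon+2^{d-1}\delta)/(e^\epsilon+1)$ on input $v$, and $1-\alpha$ on input $-v$. Hence its additive privacy parameter is at least $\alpha-e^\epsilon(1-\alpha)=2^{d-1}\delta$. We use no theorem of [1].

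## 4. Simulating Reports on a Single Attribute

### 4.1. Our First Simulation: Many Weak Reports from Few Users

We first let one user produce many reports, each with exactly the right distribution.

**Lemma 1.** Let $0<a\le a_0$, $\theta=e^{-a_0}/2$ and $0<v\le\theta^3/8$. For $t=1,\dots,k$, let $\nu_t$ and $q_t=(1+f_t)\nu_t$ be distributions with $e^{-a}\le1+f_t\le e^a$ and $\sum_t\mathbb E_{\nu_t}f_t^2\le v$. Then some density $M$ with respect to $\nu=\bigotimes_t\nu_t$ has marginals $q_1,\dots,q_k$ and satisfies
$$\mathbb E_\nu(M-1)^2\le2v,\qquad |M-1|\le2e^{a_0},\qquad |\ln M|\le K(a+\sqrt v).$$

**Proof.** Put $u=\sqrt{2v/\theta}\le\theta/2$ and $M_0=1$. Let $A_t$ be the event that $|M_s-1|\le u$ for all $s<t$, and let $p_t=\nu(A_t)$. Define
$$M_t=M_{t-1}+\frac{\mathbf 1_{A_t}}{p_t}f_t(y_t),\qquad M=M_k.$$
Under $\nu$ this is a martingale, which freezes when it leaves $[1-u,1+u]$.

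We claim that $p_t\ge1-\theta$ for every $t$. Clearly $p_1=1$. If the claim holds up to $t$, orthogonality of the increments gives
$$\mathbb E(M_t-1)^2=\sum_{s\le t}\frac{\mathbb Ef_s^2}{p_s}\le2v.$$
Outside $A_{t+1}$ we have $|M_t-1|>u$, so $1-p_{t+1}\le2v/u^2=\theta$. This proves the claim and the first bound.

Given $y_t$, every increment other than the $t$-th has mean zero. The $t$-th has mean $f_t(y_t)$, since $A_t$ is independent of $y_t$. Thus $\mathbb E[M\mid y_t]=1+f_t(y_t)$, and the marginals are correct.

Finally, $M$ is within one increment of $[1-u,1+u]$. Each increment has absolute value at most $2(e^a-1)$, and is at least $-(1-2\theta)/(1-\theta)\ge-(1-\theta)$. Therefore $M\ge\theta/2$ and $|M-1|\le u+2(e^a-1)$. These give the other two bounds. ∎

The reports of one user are now dependent. The next lemma shows that a shuffle nearly removes the dependence, however many users there are.

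**Lemma 2.** Let $q=\bigotimes_iq_i$, and let the indices be partitioned into groups of size $n$. Assign each group to $\{1,\dots,n\}$ by an independent uniform bijection, and let $I_s$ be the block of indices assigned to $s$.

For every possible block $I$, let $(1+G_I)\bigotimes_{i\in I}q_i$ be a distribution with marginals $q_i$, where $\|G_I\|_{L^2(q)}\le\kappa\le1/(2e)$. Sample the blocks independently from these distributions and forget the bijections. Then the result is within total variation $e\kappa$ of $q$.

**Proof.** The result has density $D=\mathbb E\prod_s(1+G_{I_s})$ with respect to $q$, where $\mathbb E$ averages over the bijections. Hence
$$D-1=\sum_{S\ne\emptyset}\mathbb E\,G_S,\qquad G_S=\prod_{s\in S}G_{I_s}.$$

Write $h=\sum_Ah^A$ for the orthogonal Hoeffding decomposition in $L^2(q)$. The component $h^A$ depends only on the coordinates in $A$ and has mean zero in each of them. Since the marginals are correct, $G_I^A=0$ unless $A\subseteq I$ and $|A|\ge2$.

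Fix $S$ with $|S|=k$, and put $I_S=\bigcup_{s\in S}I_s$. The blocks are disjoint, so $\|G_S\|\le\kappa^k$. For the same reason, $G_S^A=0$ unless $A\subseteq I_S$ and $|A|\ge2k$.

The set $I_S$ contains an independent uniform $k$-subset of each group. For fixed $A$ with $|A|\ge2k$, we therefore have
$$\mathbb P[A\subseteq I_S]\le(k/n)^{|A|}\le(k/n)^{2k}.$$
By Cauchy–Schwarz, $\|\mathbb E\,G_S^A\|^2\le(k/n)^{2k}\,\mathbb E\|G_S^A\|^2$. Summing over $A$ gives $\|\mathbb E\,G_S\|\le(k\kappa/n)^k$. Consequently,
$$\|D-1\|\le\sum_{k=1}^n\binom nk\Big(\frac{k\kappa}{n}\Big)^k\le\sum_{k\ge1}(e\kappa)^k\le2e\kappa.$$
Total variation is at most half of this. ∎

> **Algorithm 1: Compression of weak reports.**
> *Input:* randomizers $Q_1,\dots,Q_N$ with centers $\nu_i$ and strengths $v_i$, and a threshold $\tau$. Put $V=\sum_iv_i$.
> 1. If $V\le\tau$, output a sample of $\bigotimes_i\nu_i$ and use no users.
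> 2. Give each index with $v_i>\tau$ its own user, who runs $Q_i$.
> 3. Put $n=\lceil V/\tau\rceil$. Sort the other indices by decreasing $v_i$ and cut them into consecutive groups of $n$. Fill the last group with copies of its last member.
> 4. Assign each group to $n$ further users by an independent public uniform bijection.
> 5. A user with value $x$ and block $I$ samples from the density $M_{I,x}$ that Lemma 1 gives for $(Q_i(x))_{i\in I}$, with $v=2\tau$.
> 6. Output $(y_1,\dots,y_N)$, discarding the bijections and the filler reports.

**Lemma 3.** Let $Q_1,\dots,Q_N$ be $a$-LDP with $0<a\le a_0$. For a suitable $\tau$, Algorithm 1 $\gamma$-simulates them with at most $KV/a^2$ users, each of whom is $Ka$-LDP. If all pairs $(Q_i,\nu_i)$ coincide, then all users run the same randomizer and no public string is needed.

**Proof.** Take $\tau=ca^2$, with $c>0$ small in terms of $a_0$ and $\gamma$. In Step 1, the $\chi^2$ divergence of $\bigotimes_i Q_i(P)$ from $\bigotimes_i\nu_i$ is at most $e^\tau-1$, which suffices. Otherwise, at most $3V/\tau$ users are used. Step 2 is exact, so it remains to analyze the blocks.

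*Privacy.* A member of the first group has strength at most $\tau$. A member of a later group has strength at most the average of the preceding group. Each block thus has total strength at most $\tau+V/n\le2\tau$, and Lemma 1 applies. The reference measure $\nu=\bigotimes_{i\in I}\nu_i$ does not depend on $x$, and $|\ln M_{I,x}|\le Ka$. This gives the privacy claim.

*Accuracy.* Fix $P$ and a block $I$. Write
$$q_i=Q_i(P)=(1+f_i)\nu_i,\qquad \Lambda=\prod_{i\in I}(1+f_i),\qquad \bar M=\mathbb E_{x\sim P}M_{I,x}.$$
The block has density $\bar M$ and marginals $q_i$. By convexity, $\sum_{i\in I}\mathbb Ef_i^2\le v$, $\mathbb E_\nu(\bar M-1)^2\le2v$ and $|\bar M-1|\le2e^{a_0}$. Since $1/(1+f)=1-f+f^2/(1+f)$,
$$\rho:=\mathbb E_\nu\frac{(\Lambda-1)^2}{\Lambda}=\prod_{i\in I}\Big(1+\mathbb E\frac{f_i^2}{1+f_i}\Big)-1\le2e^{a_0}v.$$
Put $G_I=\bar M/\Lambda-1$. The inequality $1/\Lambda\le2+2(\Lambda-1)^2/\Lambda$ gives
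$$\|G_I\|_{L^2(q)}^2\le2\,\mathbb E_\nu\frac{(\bar M-1)^2}{\Lambda}+2\rho\le8v+(16e^{2a_0}+2)\rho\le44e^{3a_0}v.$$
For small $c$, Lemma 2 bounds the error by $\gamma$.

If the pairs coincide, either every index is handled in Step 2 or all blocks use the same randomizer. In the latter case the aggregator can draw the bijections herself after receiving the reports. ∎

### 4.2. Our Second Simulation: One Strong Report from Many Private Bits

We now go in the other direction. Ordinary amplification by repetition would cost a logarithmic factor. We avoid it by generating each coin exactly, with the number of users chosen before any message is seen.

**Lemma 4.** Let $0<\epsilon\le\epsilon_0$, $0<\kappa<1$ and $|g|\le1-\kappa$. There is a protocol that, for every $P$, outputs a sign with mean exactly $\vartheta=\mathbb E_Pg$. Its users run (1). Their number is determined by the public string and has mean at most $K/\epsilon^2$, where $K$ depends on $\kappa$ and $\epsilon_0$.

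**Proof.** Choose $F$ with three bounded continuous derivatives such that $|F|\le1-\kappa/2$ and $F(z)=z$ for $|z|\le1-\kappa$. Implicit constants below depend only on $F$.

Given $n$ messages, let $U_{k,n}$ be the average, over all $k$-subsets, of $F$ at the subset mean. Its expectation $\phi_k$ does not depend on $n$, and $\phi_k\to\vartheta$ by the law of large numbers.

Fix the messages, with mean $\bar z$ and sample variance $s^2\le2B^2$. The mean of a random $k$-subset has expectation $\bar z$ and variance $s^2(1/k-1/n)$. Its deviation from $\bar z$ exceeds $t$ in absolute value with probability at most $2e^{-kt^2/(2B^2)}$, by Hoeffding's inequality for sampling without replacement [22]. Its third absolute central moment is therefore $O(B^3k^{-3/2})$. Taylor's theorem gives, uniformly in the messages,
$$U_{k,n}=F(\bar z)+\frac{F''(\bar z)s^2}{2}\Big(\frac1k-\frac1n\Big)+O(B^3k^{-3/2}).\tag{2}$$

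In the combination
$$D_k=2U_{4k,4k}-3U_{2k,4k}+U_{k,4k},$$
the first two terms of (2) cancel. Hence $|D_k|\le C(B^2/k)^{3/2}$ for a constant $C$. Also $\mathbb ED_k=\psi_{2k}-\psi_k$, where $\psi_k=2\phi_{2k}-\phi_k\to\vartheta$.

Put
$$k_0=\lceil C'B^2\rceil,\qquad k_\ell=2^\ell k_0,\qquad p_\ell=C(B^2/k_\ell)^{3/2},\qquad Y=2U_{2k_0,2k_0}-U_{k_0,2k_0}.$$
For a large constant $C'$, we have $\sum_{\ell\ge0}p_\ell\le\kappa/4$, and (2) gives $|Y|\le1-\kappa/4$.

With probability $p_\ell$, query $4k_\ell$ users and output a sign with conditional mean $D_{k_\ell}/p_\ell$. With the remaining probability $p_*\ge1-\kappa/4$, query $2k_0$ users and output a sign with conditional mean $Y/p_*$. The overall mean telescopes to $\vartheta$. The expected number of users is at most $2k_0+4\sum_\ell k_\ell p_\ell=O(B^2)$. ∎

**Lemma 5.** Let $0<\epsilon\le\epsilon_0$ and $b>0$. Any $n$ randomizers that are $b$-LDP can be $\gamma$-simulated by at most $Kn/\epsilon^2$ users running (1). Here $K$ also depends on $b$.

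**Proof.** Consider one randomizer $Q$ with a center $\nu$. Put $\lambda=e^{-b}/4$, and choose $t$ so that $\rho=(1-\lambda)^t\le e^{-b}/2$. Define
$$L_x(y)=\frac{Q(y\mid x)/\nu(y)-\rho}{1-\rho}.$$
Then $\mathbb E_\nu L_x=1$ and $\lambda L_x\in[e^{-2b}/8,1/2]$.

Draw $t$ public proposals independently from $\nu$. For each proposal $y$, apply Lemma 4 with fresh users to $g(x)=2\lambda L_x(y)-1$. This accepts $y$ with probability $\lambda\,\mathbb E_{x\sim P}L_x(y)$. Output the first accepted proposal, or a fresh sample from $\nu$ if there is none.

Each trial succeeds with overall probability $\lambda$. The output law is therefore $\big((1-\rho)\mathbb E_PL_x+\rho\big)\nu=Q(P)$.

Do this independently for all $n$ randomizers. Give up if the public string calls for more than $1/\gamma$ times the expected number of users. By Markov's inequality, this happens with probability at most $\gamma$. ∎

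### 4.3. Our Third Simulation: Recovering $\delta$ from Disclosed Values

An approximate randomizer can add probability to some outputs and remove it from others. Disclosure easily reproduces the additions. To reproduce the removals, we estimate a rejection rule from disclosed values.

**Lemma 6.** Let $\delta\le1/2$. For $i=1,\dots,N$, suppose that
$$Q_i=(1-\delta)W_i+\delta U_i,\qquad (1-\delta)W_i\le Q_i'\ \text{ pointwise},$$
where $W_i,U_i$ are randomizers and $Q_i'$ is $a_0$-LDP. Given one sample of $\bigotimes_iQ_i'(P)$ and $\lfloor KN\delta\rfloor$ independent values from $P$, the aggregator can generate a sample within total variation $\gamma$ of $\bigotimes_iQ_i(P)$, without knowing $P$.

**Proof.** The distributions $Q_i(P)$ and $Q_i'(P)$ are within distance $\delta$. If $N\delta\le\gamma$, we output the given sample. Otherwise we use the following algorithm.

> **Algorithm 2: Correction by disclosed values.**
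> 1. Form the empirical distribution $\hat P$ of $m=\lceil16e^{3a_0}N\delta/\gamma^2\rceil$ disclosed values.
> 2. Independently for each $i$, with probability $\delta$, apply $U_i$ to a fresh disclosed value and output the result.
> 3. For each other $i$, draw proposals from $Q_i'(P)$ and output the first accepted one. Accept $y$ with probability $\hat\alpha(y)=(1-\delta)W_i(y\mid\hat P)/Q_i'(y\mid\hat P)$. The first proposal is the given sample. Later ones apply $Q_i'$ to fresh disclosed values.

*Cost.* Fix $i$ and drop it from the notation. Put $q'=Q'(P)$. The ratio $q'/Q'(\hat P)$ lies in $[e^{-a_0},e^{a_0}]$. So a trial is rejected with probability at most $e^{a_0}\delta$ and accepted with probability at least $e^{-a_0}/2$. The expected total number of fresh values is thus at most $3e^{2a_0}N\delta$. Stopping at $2/\gamma$ times this bound adds error at most $\gamma/2$. Since $N\delta>\gamma$, the total including $m$ is at most $KN\delta$.

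*Accuracy.* Fix $y$ and put
$$c_x=Q'(y\mid x),\qquad \alpha_x=\frac{(1-\delta)W(y\mid x)}{c_x},\qquad \alpha=\frac{(1-\delta)W(y\mid P)}{q'(y)}.$$
If $x_1,\dots,x_m$ are the values forming $\hat P$, then
$$\hat\alpha-\alpha=\frac{1}{m\,Q'(y\mid\hat P)}\sum_{s=1}^mc_{x_s}(\alpha_{x_s}-\alpha).$$
The summands are independent and centered. Under the distribution $P(x)c_x/q'(y)$, the variable $\alpha_x\in[0,1]$ has mean $\alpha$, so its variance is at most $\alpha(1-\alpha)$. Using $c_x\le e^{a_0}q'(y)$ and $Q'(y\mid\hat P)\ge e^{-a_0}q'(y)$, we obtain
$$\mathbb E(\hat\alpha-\alpha)^2\le\frac{e^{3a_0}}m\,\alpha(1-\alpha).$$
It follows that $\mathbb E(\sqrt{\hat\alpha}-\sqrt\alpha)^2\le e^{3a_0}(1-\alpha)/m$. This also holds when $\alpha=0$, since then $\hat\alpha=0$ almost surely.

Given $\hat P$, the outputs are independent. The one under consideration has law $\hat q=(1-\delta)\hat w+\delta U(P)$, where $\hat w\propto\hat\alpha q'$. Note that $W(P)\propto\alpha q'$ and $\sum_y\alpha q'=1-\delta$. Apply the inequality
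$$\Big\|\frac{u}{\|u\|}-\frac{w}{\|w\|}\Big\|\le\frac{2\|u-w\|}{\|w\|}$$
to $u=\sqrt{\hat\alpha q'}$ and $w=\sqrt{\alpha q'}$. Together with convexity of $H^2$, it gives
$$\mathbb E\,H^2(\hat q,Q(P))\le4\sum_yq'(y)\,\mathbb E(\sqrt{\hat\alpha}-\sqrt\alpha)^2\le\frac{4e^{3a_0}\delta}{m}.$$
Summing over $i$ bounds the total variation by $\sqrt{4e^{3a_0}N\delta/m}\le\gamma/2$. ∎

## 5. Collecting Multiple Attributes under $(\epsilon,\delta)$-LDP

### 5.1. Dividing the Budget among Attributes

**Lemma 7.** If $R$ is $(\epsilon,\delta)$-LDP with $\delta<1$, there are randomizers $W,U$ and a $2\epsilon$-LDP randomizer $R'$ such that $R=(1-\delta)W+\delta U$ and $(1-\delta)W\le R'$.

**Proof.** Fix $x_0$ and put $\nu=R(x_0)$. Clip each $R(y\mid x)$ to $[e^{-\epsilon}\nu(y),e^\epsilon\nu(y)]$. By Definition 1, clipping removes mass at most $\delta$ and adds mass at most $\delta$.

Restore total mass one within the same intervals, either by only raising entries or by only lowering them. Call the result $R'(x)$. Then $R'$ is $2\epsilon$-LDP, and $R'(x)$ is within total variation $\delta$ of $R(x)$.

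Let $W(x)$ be the normalization of $\min(R(x),R'(x))$, whose mass is at least $1-\delta$. Put $U=(R-(1-\delta)W)/\delta$, with $U$ arbitrary if $\delta=0$. ∎

For a product distribution $\mu$, let $R'(x,\mu_{-j})$ denote the output law when attribute $j$ equals $x$ and the other attributes follow $\mu$.

**Lemma 8.** Let $R'$ be $a$-LDP on $\mathcal X_1\times\dots\times\mathcal X_d$. There is a product distribution $\mu$ for which the $a$-LDP randomizers $x\mapsto R'(x,\mu_{-j})$, at their common center $\nu=R'(\mu)$, have strengths satisfying
$$\sum_{j=1}^dv_j\le(e^a-1)^2.$$

**Proof.** Put $\varphi_j(x,\mu)=\chi^2\big(R'(x,\mu_{-j})\,\|\,R'(\mu)\big)$, which is continuous in $\mu$. Map $\mu=(\mu_1,\dots,\mu_d)$ to the set of tuples whose $j$-th member is supported on the maximizers of $\varphi_j(\cdot,\mu)$. This correspondence has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point $\mu$, at which
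$$v_j=\max_x\varphi_j(x,\mu)=\mathbb E_{x\sim\mu_j}\varphi_j(x,\mu).$$

Let $X\sim\mu$. For each $y$, the variable $h_y(X)=R'(y\mid X)/\nu(y)-1$ is centered, and $|h_y|\le e^a-1$. Centered functions of different coordinates are orthogonal. Bessel's inequality therefore gives
$$\sum_j\mathbb E\big(\mathbb E[h_y\mid X_j]\big)^2\le(e^a-1)^2.$$
Averaging over $y\sim\nu$ turns the left side into $\sum_jv_j$. ∎

### 5.2. Protocols with a Public String

**Theorem 1.** There is a constant $K=K(\epsilon_0,\gamma)$ such that the following hold for all $0<\epsilon\le\epsilon_0$, $0\le\delta\le1$, $N$, $d$, $\beta$ and tasks $T_1,\dots,T_d$. Protocols are noninteractive, and error is as in Definition 2.

(i) If an $(\epsilon,\delta)$-LDP protocol with $N$ users solves the tasks with error $\beta$, then
$$\sum_{j=1}^dn_{T_j}\big(\lfloor KN\delta\rfloor,\ \beta+\gamma\big)\le KN\epsilon^2.$$

(ii) Conversely, suppose that
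$$\sum_{j=1}^dn_{T_j}\big(\lfloor N\delta/K\rfloor,\ \beta\big)\le N\epsilon^2/K.$$
Then an $(\epsilon,\delta)$-LDP protocol with $N$ users solves the tasks with error $\beta+\gamma$. Each of its users either runs the bit mechanism on one attribute or runs disclosure.

**Proof of (i).** If $\delta>1/2$ and $K\ge2$, the reference aggregator has at least $N$ clear samples. She can run the protocol herself, so every term is zero. Assume from now on that $\delta\le1/2$.

For each $i$ and $r$, apply Lemma 7 to $R_{i,r}$, and then Lemma 8 to the resulting $R'_{i,r}$. This gives a product distribution $\mu_{i,r}$ and strengths $v_{ijr}$. Put $V_j(r)=\sum_iv_{ijr}$ and $\bar V_j=\mathbb E_rV_j(r)$. Then
$$\sum_j\bar V_j\le N(e^{2\epsilon}-1)^2\le KN\epsilon^2.\tag{3}$$

Fix $j$ and $r$. In each of the four randomizers of Lemma 7, average the other attributes under $\mu_{i,r}$. This gives single-attribute randomizers $Q_i,Q_i',W_i,U_i$ that satisfy the hypotheses of Lemma 6. The strength of $Q_i'$ is $v_{ijr}$.

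We build a reference protocol for $T_j$ as follows, using each lemma with error $\gamma/4$.

1. Draw $r$, and give up if $V_j(r)>4\bar V_j/\gamma$. This has probability at most $\gamma/4$.
2. Use Lemma 3 with $a=a_0$ to simulate $Q_1',\dots,Q_N'$. This needs at most $K\bar V_j$ users, each $b$-LDP for a constant $b$.
3. Use Lemma 5 with $\epsilon=1$ to replace those users by at most $K\bar V_j$ users who are $1$-LDP.
4. Use Lemma 6 to turn the result into reports of $Q_1,\dots,Q_N$, at a cost of $\lfloor KN\delta\rfloor$ clear samples.
5. Apply the original aggregator to $r$ and these reports, and return answer $j$.

For every $P$, the pair consisting of $r$ and the reports is within total variation $\gamma$ of its law in a run of the original protocol. In that run, attribute $j$ is i.i.d. from $P$, and user $i$ draws her other attributes independently from $\mu_{i,r}$.

For each $r$, the failure probability under these random attributes is at most that under the worst fixed ones. By Definition 2, the run fails with probability at most $\beta$. Hence $n_{T_j}(\lfloor KN\delta\rfloor,\beta+\gamma)\le K\bar V_j$. Summing over $j$ and using (3) proves (i).

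**Proof of (ii).** Put $m=\lfloor N\delta/K\rfloor$ and $n_j=n_{T_j}(m,\beta)$. Fix reference protocols attaining these costs.

> **Algorithm 3: Attribute sampling with disclosure.**
> 1. Let $\lceil N/2\rceil$ users run disclosure.
> 2. Among the other users, assign a separate set to each attribute $j$. These users simulate the $n_j$ private reports of the $j$-th reference protocol by Lemma 5, with error $\gamma/2$.
> 3. Run the $j$-th reference aggregator on those reports and on the $j$-th attributes of the first $m$ disclosed records.

Step 2 needs at most $K'\sum_jn_j/\epsilon^2\le K'N/K$ users, where $K'$ is the constant of Lemma 5. This is at most $N/2$ once $K\ge2K'$.

If $m\ge1$, the number of disclosed records is binomial with mean at least $Km/2$. For $K\ge4$, Chebyshev's inequality shows that it is below $m$ with probability at most $8/K$. This is at most $\gamma/2$ for large $K$.

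Answer $j$ depends only on the $j$-th attributes, so its error is at most $\beta+\gamma$. Both parts remain true when $K$ increases, so one constant serves for both. ∎

**Corollary 1.** In the setting of Theorem 1, the following hold.

(a) Every protocol with $N$ users can be replaced by Algorithm 3 with at most $KN$ users, the same $(\epsilon,\delta)$, and error larger by at most $\gamma$.

(b) Let $\delta=0$ and $\beta>\gamma$. Solving $d$ copies of $T$ with error $\beta$ requires at least $d\,n_T(0,\beta+\gamma)/(K\epsilon^2)$ users. It is possible with $\lceil Kd\,n_T(0,\beta-\gamma)/\epsilon^2\rceil$ users.

**Proof.** For (a), take an integer constant $K$ for slack $\gamma/2$. Apply (i) to $N$ and then (ii) to $K^2N$. Part (b) is the case of identical tasks. ∎

### 5.3. Protocols with One Common Randomizer

Algorithm 3 uses a public string. The next theorem stays within the setting of [1], at the price of a constant factor in $\epsilon$.

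**Theorem 2.** Let $0<\epsilon\le\epsilon_0$. Suppose that $N$ users run the same $(\epsilon,\delta)$-LDP randomizer, without a public string. Suppose also that, whenever the records are i.i.d. from a product distribution $P_1\otimes\dots\otimes P_d$, each answer $j$ lies in $T_j(P_j)$ with probability at least $1-\beta$.

Then the same guarantee holds with error $\beta+\gamma$ for at most $KN$ users who run one $(K\epsilon,\delta)$-LDP randomizer, without a public string. This randomizer either reports on a single randomly selected attribute or runs disclosure.

**Proof.** If $\delta>1/2$, disclosure by $KN$ users yields $N$ records with probability at least $1-\gamma$, and the aggregator runs the original protocol on them. Assume $\delta\le1/2$.

Lemmas 7 and 8 now give one product distribution $\mu$ for all users, with $\sum_jv_j\le K\epsilon^2$. For attribute $j$, apply Lemma 3 with $a=2\epsilon$ to the $N$ identical copies of $x\mapsto R'(x,\mu_{-j})$. This uses $n_j\le KNv_j/\epsilon^2$ users, who all run one $K\epsilon$-LDP randomizer $S_j$. In particular, $\sum_jn_j\le KN$.

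By Lemma 6, a further $m\le KN\delta$ clear samples then simulate the original reports on records drawn from $P_j\otimes\mu_{-j}$. This is a product distribution, so the original aggregator is accurate on it. Use error $\gamma/3$ in both lemmas.

In the new protocol, each user runs disclosure with probability $1/2$. Otherwise she selects $j$ with probability proportional to $n_j$, and sends $j$ with the output of $S_j$ on attribute $j$. If all $n_j$ are zero, she sends a blank instead. This is $(K\epsilon,\delta)$-LDP.

With $K'N$ users for a large constant $K'$, Chebyshev's inequality shows that attribute $j$ receives at least $n_j$ reports and at least $m$ disclosed values, except with probability $\gamma/3$. ∎

### 5.4. Necessity of the Assumptions

**Theorem 3.** For every $d\ge2$, there is a task $T$ with $n_T(0,0.4)=\Omega(d^2/\log d)$ and the following property. If the other attributes may not depend on the public string, then $O(d^2)$ users under $1$-LDP solve $d$ copies of $T$ noninteractively with error $0.1$. The same holds for a two-round protocol without a public string, on data fixed before the protocol starts.

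In either model, Theorem 1(i) therefore fails by a factor $\Omega(d/\log d)$.

**Proof.** The domain is $\{1,\dots,d\}\times\{-1,1\}$. The promise is that
$$P=P_s,\qquad P_s(v,b)=\frac{1+s_vb/2}{2d},\qquad s\in\{-1,1\}^d.$$
The acceptable answers are the pairs $(v,s_v)$.

*Lower bound.* Flipping one $s_v$ changes $P_s$ by $1/(2d)$ in total variation. It therefore changes each output probability of a $1$-LDP user by a factor of at most $1+(e-1)/(2d)\le e^{1/d}$.

By advanced composition [23], the two laws of $n$ reports are $(\epsilon',\delta')$-indistinguishable, with
$$\epsilon'=\frac{\sqrt{2n\ln(1/\delta')}}{d}+\frac{n(e^{1/d}-1)}{d}.$$
Take $\delta'=1/(10d)$. Then $\epsilon'\le0.1$ whenever $n\le cd^2/\ln(10d)$, for a small absolute constant $c$.

Apply this to the event that the answer is $(v,s_v)$, which is a wrong answer after the flip. Average over uniform $s$ and sum over $v$. The result is
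$$\mathbb P[\text{right}]\le e^{0.1}\,\mathbb P[\text{wrong}]+0.1,$$
so $\mathbb P[\text{wrong}]>0.4$.

*Upper bound.* Publish independent uniform indices $v_1,\dots,v_d$. A user sets $g_j=b$ if her $j$-th attribute is $(v_j,b)$, and $g_j=0$ otherwise. If $g$ has more than $100$ nonzero entries, she replaces it by zero. She draws uniform signs $\sigma_1,\dots,\sigma_d$ and sends them, together with the output $Z$ of (1) for the query $\sum_j\sigma_jg_j/100$ and $\epsilon=1$.

Fix $j$. Each user has at most one expected match among her other attributes. By Markov's inequality, applied twice, at least half of the users have fewer than $100$ such matches, with probability at least $0.98$.

Given the published indices, the bounded variable $100\sigma_jZ$ has mean $s_{v_j}/(2d)$ for those users and mean zero for the others. By Chebyshev's inequality, the sign of its average over $O(d^2)$ users equals $s_{v_j}$ except with probability $0.08$.

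For the two-round version, the first user sends $v_1,\dots,v_d$ as her message. ∎

## 6. Applications

### 6.1. Numeric Attributes

Let each domain be a finite subset of $[-1,1]$ containing $\pm1$. The task is to estimate the mean within $\alpha\le1/8$, with error $1/4$.

A two-point test shows that $n+m=\Omega(\alpha^{-2})$ is necessary in the reference model. Either $n=O(\alpha^{-2})$ or $m=O(\alpha^{-2})$ is sufficient. In the setting of Theorem 1, the sample complexity is therefore
$$N=\Theta\Big(\frac{1}{\alpha^2(\epsilon^2/d+\delta)}\Big).$$

This corrects the dependence on $\delta$ discussed in Remark 1. At $\epsilon=1/d$ and $\delta=2^{-d}$, the estimation error is $\Omega(\sqrt{d^3/N})$ for large $N$. No private protocol in our model attains the rate $O(\sqrt{d\log d/N})$ stated in [1] for these parameters.

### 6.2. Categorical Attributes

Suppose attribute $j$ has $k_j\ge2$ values, and we must test whether it is uniform or $\alpha_j$-far from uniform in total variation, where $\alpha_j\le1/4$. With public coins and constant error below $1/2$, one attribute needs $\Theta(k_j/\alpha_j^2)$ users under $1$-LDP [24, 25].

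For $\delta=0$ and error $1/4$, Theorem 1 gives
$$N=\Theta\Big(\epsilon^{-2}\sum_jk_j/\alpha_j^2\Big).$$
Any other single-attribute bound that is stable under a small change in error transfers in the same way, regardless of how it was proved. Numeric and categorical tasks can be mixed, and their reference costs add.

### 6.3. Learning in Batches

In the learning experiments of [1], users arrive in batches and each user participates once. Treat the whole record as one attribute. Let $N_t(\epsilon,\beta)$ be the sample complexity of a task under $\epsilon$-LDP with public coins and $t$ batches of predetermined sizes. The aggregator may choose each batch's randomizers after seeing the earlier reports.

**Corollary 2.** For $0<\epsilon\le\epsilon_0$ and a constant $K$ that also depends on $t$,
$$N_t(1,\beta+\gamma)\le K\epsilon^2N_t(\epsilon,\beta),\qquad N_t(\epsilon,\beta+\gamma)\le K\epsilon^{-2}N_t(1,\beta).$$

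**Proof.** Every $\epsilon$-LDP randomizer has strength at most $(e^\epsilon-1)^2$. Simulate the batches in order, given the simulated earlier reports, with error $\gamma/t$ per batch. For the first inequality, use Lemma 3 with $a=a_0$, followed by Lemma 5. For the second, use Lemma 5. ∎

For a fixed number of rounds, this gives the $1/\epsilon^2$ scaling for every task while preserving the rounds, which the reductions of [9] do not.

## 7. Conclusion

For noninteractive protocols with bounded $\epsilon$ that meet Definition 2, we have determined how privacy and dimension enter the sample complexity of every collection of per-attribute tasks. Up to constant factors and a small change in error, the attributes divide a budget of $N\epsilon^2$ and share $N\delta$ disclosed records. Attribute sampling with disclosure attains this trade-off.

Our constants deteriorate as $\epsilon_0$ grows, so the results do not identify the best design for unbounded $\epsilon$. They also concern constant error per attribute, and do not settle the extra cost of making all $d$ answers correct simultaneously.
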